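\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Par}{\mathcal{P}}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Sharp bounds for the joint region of Kendall's tau, Spearman's rho and Gini's gamma}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
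\maketitle

\begin{abstract}
We study which values of Spearman's rho are compatible with prescribed values of both Gini's gamma and Kendall's tau, over all bivariate copulas. For every attainable pair $(\gamma,\tau)$ we find one of the two extreme values of rho exactly: the maximum if $\tau\ge\gamma$, and the minimum if $\tau\le\gamma$. These surfaces have an explicit parametrization, and their edges $\tau=\gamma$ form the recently found boundary of the rho--gamma region. For the other extreme value we prove a refinement of Daniels' inequality. This yields the complete set of compatible values of rho on an explicit part of the $(\gamma,\tau)$-region that makes up $11/24$ of its area. Elsewhere we determine that set up to an interval of length $1/20$ at one end. Since tau is not affine in the copula, transport duality does not apply directly. We restore it through a family of affine bounds on tau that strengthen an inequality of Diaconis and Graham. The refinement of Daniels' inequality comes from counting pairs relative to a random pivot.
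\end{abstract}

\section{Introduction}\label{sec:intro}

Kendall's tau, Spearman's rho and Gini's gamma summarize monotone dependence in three different ways, and each of them restricts the other two. The restrictions between any two are now known exactly. The last pair, rho and gamma, was settled by Ansari, Rockel and Steinma\ss{}l \cite{ARS}. Pairwise restrictions do not decide whether three values can occur together. In this paper we therefore study the joint region
\[
\Omega\coloneqq\{(\gamma(C),\tau(C),\rho(C)):C\in\CC\},
\]
where $\CC$ is the class of bivariate copulas. For $(U,V)\sim C$ and an independent copy $(U',V')$, the coefficients are
\begin{equation}\label{eq:defs}
\begin{gathered}
\rho(C)=1-6\,\E(U-V)^2,\qquad \gamma(C)=2\,\E\bigl[|U+V-1|-|U-V|\bigr],\\
\tau(C)=1-2\,\mathbb P\bigl((U-U')(V-V')<0\bigr);
\end{gathered}
\end{equation}
see \cite[Section~5.1]{Nelsen}. All three are continuous on $\CC$ and change sign when $V$ is replaced by $1-V$. Hence $\Omega$ is compact and centrally symmetric. We write $M$ and $W$ for the comonotone and countermonotone copulas.

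The classical inequalities of Daniels \cite{Daniels} and of Durbin and Stuart \cite{DS} state that
\[
1+3\tau-2\rho\ge0,\qquad \rho\le1-\tfrac12(1-\tau)^2 .
\]
Table~\ref{tab:lit} lists the exact regions closest to our problem. The three-dimensional regions reviewed in \cite{FT} do not involve rho.

\begin{table}[t]
\centering\small
\caption{Related attainable regions. Here $\phi$ is Spearman's footrule and $\beta$ is Blomqvist's beta.}\label{tab:lit}
\begin{tabular}{@{}lll@{}}
\toprule
Coefficients & Reference & Result\\
\midrule
$(\tau,\rho)$ & \cite{SPT} & Exact region, not convex.\\
$(\gamma,\tau)$ & \cite{KS23} & Exact region, a parallelogram.\\
$(\phi,\rho)$, $(\gamma,\rho)$ & \cite{AR}, \cite{ARS} & Exact regions, by optimal transport.\\
$(\phi,\gamma,\tau)$, $(\beta,\phi,\tau)$ & \cite{KLMS}, \cite{FT} & Exact regions.\\
$(\gamma,\tau,\rho)$ & This paper & Exact boundary surfaces; the rest within $1/20$.\\
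\bottomrule
\end{tabular}
\end{table}

By \cite{KS23}, the attainable pairs $(\gamma,\tau)$ form the parallelogram
\[
\Par=\{(\gamma,\tau):|3\tau-2\gamma|\le1,\ |\tau-2\gamma|\le1\}.
\]
Its diagonal cuts it into the triangles $\Par_+=\Par\cap\{\tau\ge\gamma\}$ and $\Par_-=-\Par_+$. Our task is to describe the sections $\Omega(\gamma,\tau)=\{\rho:(\gamma,\tau,\rho)\in\Omega\}$. The first result concerns a two-parameter family of copulas $C_{\theta,\alpha}$, constructed in Definition~\ref{def:ext}. Their coefficients $(G,T,P)(\theta,\alpha)$ are given explicitly in \eqref{eq:surface}.

\begin{theorem}[The exact boundary over $\Par_+$]\label{thm:one}
The closure of $\{(G,T,P)(\theta,\alpha):\theta>0,\ \alpha\ge\alpha_\theta\}$ is the graph of a continuous concave function $\Phi$ on $\Par_+$, and
\[
\max\Omega(\gamma,\tau)=\Phi(\gamma,\tau)\ \text{ on }\Par_+,\qquad
\min\Omega(\gamma,\tau)=-\Phi(-\gamma,-\tau)\ \text{ on }\Par_- .
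\]
On the diagonal, $\Phi(\gamma,\gamma)$ equals the upper boundary $\overline\rho(\gamma)$ of the rho--gamma region.
\end{theorem}

Thus one end of every section is known, and the boundary curve of \cite{ARS} is one edge of the new surface. For the other end, put
\begin{equation}\label{eq:p}
p(\gamma,\tau)=\frac12\Bigl(1-\sqrt{\tfrac12(1+\tau-2\gamma)}\Bigr),\qquad
\mathcal R=\bigl\{(\gamma,\tau)\in\Par: p\le\tfrac14,\ \gamma-\tau\ge2p^2\bigr\}.
\end{equation}

\begin{theorem}[A refinement of Daniels' inequality]\label{thm:two}
The coefficients of every copula satisfy
\begin{equation}\label{eq:daniels}
1+3\tau-2\rho\ \ge\ \tfrac32\min\{p(\gamma,\tau),\tfrac14\}\,(1+3\tau-2\gamma).
\end{equation}
For each $(\gamma,\tau)\in\mathcal R$, equality is attained by an ordinal sum of at most three copies of $W$.
\end{theorem}

Let $\Psi(\gamma,\tau)$ be the least of $\overline\rho(\gamma)$, the Durbin--Stuart bound, and the upper bound for $\rho$ given by \eqref{eq:daniels}. Since $\Omega$ is not convex, it also requires proof that the values between the extremes are attained.

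\begin{theorem}[The sections of $\Omega$]\label{thm:three}
There is a continuous function $\Psi_0$ on $\Par_-$ with $\Psi-\frac1{20}\le\Psi_0\le\Psi$ such that
\[
[-\Phi(-\gamma,-\tau),\Psi_0(\gamma,\tau)]\ \subseteq\ \Omega(\gamma,\tau)\ \subseteq\ [-\Phi(-\gamma,-\tau),\Psi(\gamma,\tau)],\qquad(\gamma,\tau)\in\Par_- .
\]
The second inclusion is an equality on the diagonal $\tau=\gamma$ and on $\mathcal R$, which occupies $11/24$ of the area of $\Par_-$.
\end{theorem}

The sections over $\Par_+$ follow by symmetry. We do not determine $\Omega$ completely: over the rest of $\Par$, a layer of thickness at most $1/20$ remains undecided at one end of each section.

The method of \cite{ARS} splits centred ranks into signs and magnitudes and then glues two Kantorovich potentials. It needs an affine objective, whereas tau is quadratic in the copula and neither convex nor concave. Our way around this is the family of affine bounds
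\begin{equation}\label{eq:affine}
\tau(C)\le1+\sigma^2-2\,\E\bigl[|U-V|+(\sigma-2|U+V-1|)_+\bigr],\qquad\sigma\ge0 .
\end{equation}
The case $\sigma=0$ is due to Diaconis and Graham \cite{DG}. For $C_{\theta,\alpha}$, equality holds on a whole interval of values of $\sigma$. We average over this interval, with a weight chosen so that the resulting transport problem can be solved by gluing. As in \cite{ARS}, the outer piece of the potential comes from the rho--footrule problem \cite{AR}.

Theorem~\ref{thm:two} needs a different argument. A sample point divides the square into the points below it, those above it and those discordant with it. We compare the copula with the corresponding three-block ordinal sum, and pay for the discrepancies with triples that contain exactly two discordant pairs. Charging errors to such triples is familiar from the pivot algorithm for correlation clustering \cite{ACN}.

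Section~\ref{sec:param} gives the parametrization and two consequences. Section~\ref{sec:count} contains the counting identities and the extremal copulas. Sections~\ref{sec:glue}, \ref{sec:pivot} and~\ref{sec:fill} prove the three theorems in turn.

\section{Boundary parametrization and consequences}\label{sec:param}

\subsection{The parameters}

We first recall the rho--footrule data from \cite[Section~2.1]{ARS}, where $\kappa_\theta$ appears as $-\theta^2c_\theta$. For $0<\theta\le1$, let
\[
m_\theta=\tfrac12,\qquad q_\theta=\tfrac14,\qquad\kappa_\theta=\tfrac12\theta-\tfrac38\theta^2,\qquad\omega_\theta=1-\theta .
\]
For $\theta>1$, let $N=\lfloor\theta\rfloor$, let $\ell$ be a point of $\{\frac1{2N},\frac1{2N+2}\}$ nearest to $\frac1{2\theta}$, and put $\eta=\frac1\theta-2\ell$. Then let
\begin{align*}
m_\theta&=\ell+N(N+1)\eta|\eta|,& q_\theta&=\ell(2m_\theta-\ell)+\tfrac23N(N+1)|\eta|^3,\\
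\kappa_\theta&=\theta^2\ell\bigl(\tfrac\ell2+\eta-N(N+1)\eta|\eta|\bigr),&\omega_\theta&=\theta|\eta| .
\end{align*}
In both cases set $\alpha_\theta=(1+\sqrt{1-2\kappa_\theta})/2$. For the second parameter $\alpha\ge\alpha_\theta$, define
\begin{equation}\label{eq:par}
t=\frac1{\alpha+\theta},\quad a=\alpha t,\quad z=\theta t=1-a,\quad
\lambda=t\Bigl(3\alpha-3+\frac{2\kappa_\theta}\alpha\Bigr),\quad c=(t-\lambda)_+ .
\end{equation}
The surface of Theorem~\ref{thm:one} is
\begin{equation}\label{eq:surface}
\begin{aligned}
G(\theta,\alpha)&=1-\tfrac12(3a^2+c^2)-z^2m_\theta,\\
T(\theta,\alpha)&=1-a^2-c^2-z^2m_\theta,\\
P(\theta,\alpha)&=1-\tfrac12(3a^3+c^3)-\tfrac32z^3q_\theta .
\end{aligned}
\end{equation}
Note that $T-G=(a^2-c^2)/2$. For $\alpha=\alpha_\theta$ we have $c=a$, and $(G,P)$ becomes the parametrization of $\overline\rho$ in \cite[Theorem~1.1]{ARS}.

\begin{example}[The elementary part]
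For $\theta\le1$, the parameters can be eliminated from \eqref{eq:surface}. This gives
\[
a=\frac{1+\sqrt{6-20\gamma+10\tau}}5,\qquad
\Phi(\gamma,\tau)=1-\tfrac32a^3-\tfrac12\bigl(a^2-2(\tau-\gamma)\bigr)^{3/2}-\tfrac38(1-a)^3 .
\]
The point $(\gamma,\tau)=(0,\frac14)$ is of this kind, and it lies in $-\mathcal R$. Its section is $[-0.088\ldots,\,0.256\ldots]$. The pairwise regions allow all of $[-0.125,\,0.332\ldots]$.
\end{example}

\subsection{Two consequences}

\begin{corollary}[The gap between tau and gamma]\label{cor:gap}
Every copula satisfies
\[
-\tfrac12\bigl(\tfrac23(1+\rho)\bigr)^{2/3}\le\tau-\gamma\le\tfrac12\bigl(\tfrac23(1-\rho)\bigr)^{2/3}.
\]
The upper bound is attained for each $\rho\ge-\frac12$, and the lower bound for each $\rho\le\frac12$.
\end{corollary}

Gamma can differ from rho by $0.344\ldots$ \cite{ARS} and from tau by $\frac12$. The two together locate it more precisely.

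\begin{proposition}[Predicting gamma]\label{prop:predict}
There are constants $\Delta_*\approx0.256$ and $w_*\approx0.39$, specified in the proof, such that
\[
|\gamma(C)-(1-w_*)\rho(C)-w_*\tau(C)|\le\Delta_*\qquad\text{for all }C\in\CC,
\]
while some copula has $\rho=\tau=\gamma+\Delta_*$. Hence $\Delta_*$ is the largest possible distance of $\gamma$ from the interval between $\rho$ and $\tau$, and no other weight gives a smaller bound.
\end{proposition}

Both statements are proved in Section~\ref{sec:cons}.

\section{Counting pairs and extremal copulas}\label{sec:count}

\subsection{Inversions and crossings}

Fix a copula with measure $\mu$, and write
\[
\delta=\tfrac12(1-\tau),\qquad D=\E|U-V|,\qquad D'=\E|U+V-1| .
\]
Sets of pairs of points $x=(x_1,x_2)$, $y=(y_1,y_2)$ are measured by $\mu\otimes\mu$. Ties between a coordinate of $x$ and a coordinate of $y$ have measure zero and are ignored.

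Write $x\prec y$ if $x_1<y_1$ and $x_2<y_2$. The pair $(x,y)$ is an \emph{inversion} if $x_1<y_1$ and $x_2>y_2$, and it is \emph{discordant} if $(x,y)$ or $(y,x)$ is an inversion. The inversions have measure $\delta/2$. The pair is a \emph{crossing} if $x\prec y$ and either $y_1<x_2$ or $y_2<x_1$. Let $\chi$ be the measure of the crossings. Parts (i) and (ii) below are continuous forms of known identities for permutations; compare \cite{CSZ,Corteel,DG}.

\begin{lemma}[Pair counts]\label{lem:count}\leavevmode
\begin{enumerate}[(i)]
\item $\delta=D+2\iota$, where $\iota$ is the measure of the inversions with both points in $\{v\ge u\}$ or both in $\{v<u\}$.
\item $\chi=D-\delta/2$.
\item $D'$ is twice the measure of the pairs $x\prec y$ with $x\in I$ and $y\notin I$, where $I=\{u+v<1\}$.
\item If a Borel set $B$ is closed downwards under $\prec$, then the crossings in $B\times B^c$ have at most the measure of the discordant pairs in $B\times B^c$.
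\end{enumerate}
\end{lemma}

\begin{proof}
(i) The difference $x_2-x_1$ is the mass south-east of $x$ minus the mass north-west of $x$. Let $\varepsilon=1$ on $\{v\ge u\}$ and $\varepsilon=-1$ elsewhere. Then $D$ is the integral of $\varepsilon(x)-\varepsilon(y)$ over the inversions. The integrand is $0$ if both points lie on the same side and $2$ otherwise. Thus $D=2(\delta/2-\iota)$.

(ii) By uniformity of the margins, $D$ is the measure of the pairs with $y_1<x_2<y_2$ or $y_2<x_1<y_1$. Those with $x\prec y$ are exactly the crossings, and the others are discordant. An inversion $(w,w')$ occurs in the first group as $(y,x)$ if $w_1<w_2'$, and in the second group as $(x,y)$ if $w_2'<w_1$. It is therefore counted exactly once.

(iii) The number $x_1+x_2-1$ is the mass south-west of $x$ minus the mass north-east of $x$. Now argue as in (i).

(iv) Both functions
\[
\mathbf 1_{\{y_1<x_2\}}+\mathbf 1_{\{y_2<x_1\}}\qquad\text{and}\qquad\mathbf 1_{\{y_1<x_1\}}+\mathbf 1_{\{y_2<x_2\}}
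\]
integrate in $y$ to $x_1+x_2$. Exchanging $x$ and $y$ shows that both integrate over $B\times B$ to $\mu(B)^2$. Their integrals over $B\times B^c$ therefore agree. The first function is at least $1$ on crossings. On $B\times B^c$ the second is the indicator of discordance, since $y\prec x$ is impossible there.
\end{proof}

\begin{proposition}[Affine bounds on tau]\label{prop:affine}
Inequality \eqref{eq:affine} holds for every copula and every $\sigma\ge0$.
\end{proposition}

\begin{proof}
Let $\nu\le\mu$ be a measure of total mass $|\nu|$. If $x\prec y$, then either $1-y_2<x_1<y_1$ or $x_2<y_2<1-x_1$. For fixed $y$, the first case has mass at most $(y_1+y_2-1)_+$. For fixed $x$, the second has mass at most $(1-x_1-x_2)_+$. Hence the inversions have $\nu\otimes\nu$-measure at least
\[
\frac{|\nu|^2}2-\int|u+v-1|\de\nu\ \ge\ \int\Bigl(\frac\sigma2-|u+v-1|\Bigr)\de\nu-\frac{\sigma^2}8 .
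\]
Apply this to the restrictions of $\mu$ to $\{2|u+v-1|\le\sigma\}$ on each side of the diagonal. Adding the two bounds gives $2\iota\ge\E(\sigma-2|U+V-1|)_+-\sigma^2/2$. Lemma~\ref{lem:count}(i) finishes the proof.
\end{proof}

\subsection{The rho--footrule input}

The following facts are quoted from \cite[Lemmas~3.5 and~3.7 and Section~4.2]{ARS}. For $\theta>1$ they rest on \cite{AR}.

\begin{lemma}[The corner optimizer]\label{lem:input}
For each $\theta>0$ there are a coupling $\pi_\theta$ of uniform variables $U_0,V_0$ and a Lipschitz function $h_\theta$ on $[0,1]$ such that
\begin{equation}\label{eq:input}
h_\theta(u)+h_\theta(v)\le(u-v)^2-|u-v|/\theta\qquad\text{for all }u,v\in[0,1],
\end{equation}
with equality $\pi_\theta$-almost surely. They satisfy
\[
\E|U_0-V_0|=m_\theta,\quad\E|U_0-V_0|^2=q_\theta,\quad h_\theta(0)=-\kappa_\theta/\theta^2<0,\quad|h_\theta'|\le\omega_\theta/\theta\ \text{ a.e.}
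\]
The quantities $m_\theta,q_\theta,\kappa_\theta$ are continuous in $\theta$, and $m_\theta,q_\theta\to0$ as $\theta\to\infty$.
\end{lemma}

\begin{lemma}[Parameter inequalities]\label{lem:par}
For $\alpha\ge\alpha_\theta$, the ratio $\lambda/t$ increases with $\alpha$. Moreover $t\le2$, $0<\lambda\le4$ and $c\le a$, and
\begin{gather}
a(3t+\lambda-3a)=2\kappa_\theta t^2>0,\label{eq:match}\\
\min\{2a-t,\ 4a-2t-\lambda-c\}\ge\omega_\theta t .\label{eq:margin}
\end{gather}
\end{lemma}

\begin{proof}
We first show that $\kappa_\theta\le\frac14$ and $\omega_\theta\le4\alpha_\theta-3=2\sqrt{1-2\kappa_\theta}-1$. For $\theta\le1$ we have $\kappa_\theta\le\frac16$ and $4(1-2\kappa_\theta)=4-4\theta+3\theta^2\ge(1+\omega_\theta)^2$.

For $\theta>1$ we have $N(N+1)|\eta|\le\frac12$. Thus $\kappa_\theta/\theta^2$ is at most $\ell^2/2+\ell\eta$ if $\eta\ge0$, and at most $\ell(\ell+\eta)/2$ if $\eta<0$. Both expressions are at most $(2\ell+\eta)^2/4=1/(4\theta^2)$. Further, $\omega_\theta\le1/(2N+1)<\sqrt2-1$. This proves both claims.

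It follows that $\alpha_\theta>0.85$ and $\alpha^2\ge2\kappa_\theta$. Hence $t\le2$, $\lambda\le4a$, and $\lambda/t$ is increasing. At $\alpha_\theta$ this ratio equals $1-\alpha_\theta>0$, because $\kappa_\theta=2\alpha_\theta(1-\alpha_\theta)$. Therefore $\lambda>0$ and $c\le\alpha_\theta t\le a$.

Equation \eqref{eq:match} restates the definition of $\lambda$. For \eqref{eq:margin}, note that $2\alpha-1\ge4\alpha_\theta-3$. The second term equals $(4\alpha-3)t$ if $c>0$, and $(\alpha+1-2\kappa_\theta/\alpha)t\ge t$ if $c=0$.
\end{proof}

\subsection{The extremal copulas}

\begin{definition}[The family $C_{\theta,\alpha}$]\label{def:ext}
Use the parameters \eqref{eq:par}. With probability $a$, draw $A$ uniformly from $[0,a]$, put $S=-1$, and let
\[
B=A\ \text{ if }|2A-a|<c,\qquad B=a-A\ \text{ otherwise.}
\]
With probability $z$, put $S=1$ and $(A,B)=(a+zU_0,a+zV_0)$, where $(U_0,V_0)\sim\pi_\theta$. With an independent fair sign $\varepsilon$, let $C_{\theta,\alpha}$ be the distribution function of $(U,V)=\bigl(\frac{1+\varepsilon A}2,\frac{1+\varepsilon SB}2\bigr)$.
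\end{definition}

Both magnitudes are uniform, so this is a copula. It is an ordinal sum of a central block of length $a$ and two corners. The corners have the same form as in \cite{ARS}. The central block passes from $W$ at $c=a$ to the half shift at $c=0$. Each of its two occupied quadrants carries a reflected three-strip shuffle of the kind used in \cite{KS24}.

\begin{proposition}[Coefficients of $C_{\theta,\alpha}$]\label{prop:coef}
The copula $C_{\theta,\alpha}$ has $(\gamma,\tau,\rho)=(G,T,P)(\theta,\alpha)$. It gives equality in \eqref{eq:affine} for every $\sigma\in[c,a]$.
\end{proposition}

\begin{proof}
Put $d=2|U-V|$ and $e=2|U+V-1|$, so that $\rho=1-\frac32\E d^2$ and $\gamma=\E(e-d)$.

On the central block, $d=A+B$ and $e=|A-B|$. There $e$ has an atom of mass $c$ at $0$ and density $1$ on $[c,a]$. The block contributes $a^2$, $a^3+c^3/3$ and $(a^2-c^2)/2$ to $\E d$, $\E d^2$ and $\E e$. On the corners $e\ge2a$, and the contributions are $z^2m_\theta$, $z^3q_\theta$ and $1-a^2$. This gives $G$ and $P$.

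For tau we use Lemma~\ref{lem:count}(i). The equality set of \eqref{eq:input} contains no inversion within one closed side of the diagonal. Indeed, exchanging the second coordinates would keep both points on that side and strictly lower the sum of the right-hand sides. So the corners add nothing to $\iota$. Two central points in the same quadrant are discordant exactly when both have $|2A-a|<c$. Hence $\iota=c^2/4$ and $\delta=(a^2+c^2+z^2m_\theta)/2$, which gives $T$.

Finally, for $\sigma\in[c,a]$ we have $\E(\sigma-e)_+=c\sigma+(\sigma-c)^2/2=(\sigma^2+c^2)/2$. Together with $\delta=D+c^2/2$, this is equality in \eqref{eq:affine}.
\end{proof}

\section{The glued potential and the exact surface}\label{sec:glue}

\subsection{Choosing the cost and gluing the potential}

Fix $\theta>0$ and $\alpha\ge\alpha_\theta$, and put $n=t+\lambda$. Define $k$ on $[0,2]$ by $k(0)=0$ and
\begin{equation}\label{eq:k}
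k'(e)=\begin{cases}c,&0\le e<c,\\ \min\{2e-c,n\},&c\le e<a,\\ n,&e\ge a.\end{cases}
\end{equation}
The function $k'$ is nondecreasing, takes values in $[t-\lambda,t+\lambda]$, and equals $t-\lambda$ on $[0,c)$. Thus $(n-k')/(2\lambda)$ is the survival function of a random variable $\sigma$ with values in $[c,a]$, and
\begin{equation}\label{eq:mix}
k(e)=ne+2\lambda\,\E[(\sigma-e)_+-\sigma].
\end{equation}

Let $\psi(e)=e^2-k(e)$ and $\psi_+=\max\{\psi,0\}$. Then $\psi(e)=e(e-c)$ on $[0,c]$, and $\psi'(e)=\max\{c,2e-n\}$ on $(c,a)$. By \eqref{eq:match} we have $a<t+\lambda/3$. Hence $\psi_+$ is convex on $[0,a]$, and
\begin{equation}\label{eq:slope}
0\le\psi_+'(e)\le\min\{t,e\}\qquad\text{for almost all }e\in[0,a].
\end{equation}
Our potential is the continuous function
\[
f(x)=\begin{cases}2x^2-tx-\frac12\psi_+(|2x-a|),&0\le x\le a,\\[1mm]
f(a)+n(x-a)+z^2\bigl\{h_\theta\bigl(\frac{x-a}z\bigr)-h_\theta(0)\bigr\},&a<x\le1.\end{cases}
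\]
For magnitudes $x,y\in[0,1]$, its slack for equal and for opposite signs is
\begin{align*}
S_+(x,y)&=(x-y)^2-t|x-y|+k(x+y)-f(x)-f(y),\\
S_-(x,y)&=(x+y)^2-t(x+y)+k(|x-y|)-f(x)-f(y).
\end{align*}

\begin{lemma}[Dual feasibility and contact]\label{lem:dual}
Both $S_+$ and $S_-$ are nonnegative on $[0,1]^2$. In Definition~\ref{def:ext}, $S_\pm(A,B)=0$ almost surely on $\{S=\pm1\}$.
\end{lemma}

\begin{proof}
By symmetry we may assume $x\le y$. All functions involved are Lipschitz, and derivatives are taken almost everywhere.

(i) \emph{Equal signs, $a\le x$.} We have $2f(a)=3a^2-2ta+k(a)$ and $k(2a)=k(a)+na$. By \eqref{eq:match}, $S_+(a,a)=2\kappa_\theta t^2=-2z^2h_\theta(0)$. With $x=a+zu$ and $y=a+zv$ it follows that
\[
S_+(x,y)=z^2\bigl\{(u-v)^2-|u-v|/\theta-h_\theta(u)-h_\theta(v)\bigr\}.
\]
This is nonnegative and vanishes $\pi_\theta$-almost surely.

(ii) \emph{Opposite signs, $y\le a$.} Here
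\[
S_-(x,y)=\tfrac12\psi_+(|2x-a|)+\tfrac12\psi_+(|2y-a|)-\psi(y-x).
\]
This is nonnegative because $\psi_+$ is convex and nondecreasing. It vanishes if $x=y$ and $|2x-a|<c$, and also if $x+y=a$ and $|2x-a|\ge c$. Cases (i) and (ii) prove the contact statement.

(iii) \emph{Equal signs, $y\le a$.} Here
\[
S_+(x,y)=2tx-\psi(x+y)+\tfrac12\psi_+(|2x-a|)+\tfrac12\psi_+(|2y-a|).
\]
By \eqref{eq:slope}, $S_+(x-s,y+s)$ is nonincreasing in $s$. It therefore suffices to treat $x=0$ and $y=a$. For $x=0$ we have $S_+=S_-\ge0$. For $y=a$, equation \eqref{eq:match} gives
\[
\partial_xS_+(x,a)=2\kappa_\theta t^2/a-r+\sgn(r)\,\psi_+'(|r|),\qquad r=2x-a .
\]
Since $S_+(0,a)=S_-(0,a)=0$, integration and \eqref{eq:slope} yield
\begin{equation}\label{eq:chord}
S_+(x,a)=\frac xaS_+(a,a)+\frac12\int_{|2x-a|}^a\bigl(e-\psi_+'(e)\bigr)\de e\ \ge\ \frac xaS_+(a,a)\ge0 .
\end{equation}

(iv) \emph{Opposite signs, $a\le y$.} We have $f'(y)\le n+\omega_\theta t$, and $k'(e)\ge\min\{2e-c,n\}$ for all $e$. For $y>\max\{x,a\}$, inequality \eqref{eq:margin} gives
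\[
\partial_yS_-(x,y)=2(x+y)-t+k'(y-x)-f'(y)\ge\min\{4y-2t-\lambda-c,\,2y-t\}-\omega_\theta t\ge0 .
\]
In the same way, $\frac{\mathrm d}{\mathrm dy}S_-(y,y)=2(4y-t-f'(y))\ge0$. Hence $S_-(x,y)\ge S_-(\min\{x,a\},a)\ge0$.

(v) \emph{Equal signs, $x\le a\le y$.} The difference $S_+(x,y)-S_+(x,a)$ is affine in $x\in[0,a]$. So \eqref{eq:chord} implies
\[
S_+(x,y)\ge\Bigl(1-\frac xa\Bigr)S_+(0,y)+\frac xaS_+(a,y).
\]
Since $S_+(0,y)=S_-(0,y)$, both terms are nonnegative by (iv) and (i).
\end{proof}

\begin{theorem}[Sharp supporting inequalities]\label{thm:support}
The functional $\frac23\rho+\lambda\tau-(t+\lambda)\gamma$ attains its maximum over $\CC$ at $C_{\theta,\alpha}$.
\end{theorem}

\begin{proof}
Let $d=2|U-V|$ and $e=2|U+V-1|$. Average \eqref{eq:affine} over the random variable $\sigma$ in \eqref{eq:mix}. For every copula this gives
\[
\tfrac23(1-\rho)+\lambda(1-\tau)+n\gamma\ \ge\ \E[d^2-td+k(e)]+\lambda\,\E[2\sigma-\sigma^2].
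\]
The magnitudes $A=|2U-1|$ and $B=|2V-1|$ are uniform. The pair $(d,e)$ equals $(|A-B|,A+B)$ if $2U-1$ and $2V-1$ have the same sign, and $(A+B,|A-B|)$ otherwise. Lemma~\ref{lem:dual} therefore gives $\E[d^2-td+k(e)]\ge2\int_0^1f$. For $C_{\theta,\alpha}$ both inequalities are equalities, by Proposition~\ref{prop:coef} and the contact statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

Fix $\Delta\in(0,\frac12)$. The line $\tau-\gamma=\Delta$ meets $\Par_+$ in the segment $\Delta-1\le\gamma\le1-3\Delta$. For fixed $\theta$, the number $a$ increases strictly with $\alpha$ and tends to $1$, while $c$ is nonincreasing and eventually zero. So there is a unique $\alpha(\theta)$ with $(a^2-c^2)/2=\Delta$, and it depends continuously on $\theta$. For this choice,
\[
G=1+\Delta-2a^2-z^2m_\theta .
\]
As $\theta\downarrow0$, we have $a\to1$ and $G\to\Delta-1$. As $\theta\to\infty$, the bound $\alpha\ge a\theta\ge\sqrt{2\Delta}\,\theta$ forces $c=0$ and $a^2=2\Delta$ eventually. Then
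\begin{equation}\label{eq:edge}
(G,T,P)\to\bigl(1-3\Delta,\ 1-2\Delta,\ 1-\tfrac32(2\Delta)^{3/2}\bigr).
\end{equation}
By the intermediate value theorem, the pairs $(G,T)$ cover the interior of $\Par_+$.

Let $E$ be the closure of the set of triples $(G,T,P)$. It is a compact subset of $\Omega$ whose projection is $\Par_+$. Since $t$ and $\lambda$ are bounded, Theorem~\ref{thm:support} passes to subsequential limits. Thus each point of $E$ maximizes over $\Omega$ a linear functional in which $\rho$ has coefficient $\frac23$. Consequently $E$ is the graph of $\max\Omega(\gamma,\tau)$ over $\Par_+$. This function is continuous because its graph is compact, and concave because it is a minimum of affine functions.

The statement on $\Par_-$ follows by reflection, and the statement on the diagonal by taking $\alpha=\alpha_\theta$.\qed

\subsection{Proofs of the consequences}\label{sec:cons}

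\begin{proof}[Proof of Corollary~\ref{cor:gap}]
By \eqref{eq:surface}, $P\le1-\frac32a^3\le1-\frac32(2(T-G))^{3/2}$. Theorem~\ref{thm:one} then gives the upper bound, which is trivial for $\tau\le\gamma$. The points \eqref{eq:edge} and their limits attain it. Reflection gives the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:predict}]
For $a\in[0.755,0.756]$ and $z=1-a$, take $(\theta,\alpha)=(\frac32z,\frac32a)$. Then
\[
t=\frac23,\qquad c=\frac83-3a-\frac{z(8-9z)}{12a},\qquad\lambda=\frac23-c .
\]
The difference $P-T=a^2+c^2+\frac12z^2-\frac12(3a^3+c^3)-\frac38z^3$ equals $0.0016\ldots$ at $a=0.755$ and $-0.0005\ldots$ at $a=0.756$. At a zero in between, put $\Delta_*=(a^2-c^2)/2$ and $w_*=\lambda/(t+\lambda)$. The corresponding copula has $\rho=\tau=\gamma+\Delta_*$. Dividing the functional of Theorem~\ref{thm:support} by $t+\lambda$ gives $(1-w_*)\rho+w_*\tau-\gamma\le\Delta_*$. Reflection gives the opposite bound.
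\end{proof}

\section{Random pivots and Daniels' inequality}\label{sec:pivot}

\subsection{Two estimates at a pivot}

We return to the notation of Section~\ref{sec:count}. For a point $w$, let
\[
B_w=\{x:x\prec w\},\qquad A_w=\{x:w\prec x\},\qquad N_w=(B_w\cup A_w)^c .
\]
Let $H(w)$ be the larger and $K(w)$ the smaller of $\mu(B_w)$ and $\mu(A_w)$. Let $J(w)$ be the measure of the pairs $x\prec y$ within $N_w$. Let $F(w)$ be the measure of the discordant pairs in $N_w\times N_w^c$. Expectations refer to $w\sim\mu$.

Denote by $P_j$ the probability that exactly $j$ of the three pairs among three independent points are discordant. Then $\rho=P_0+P_1-P_2-P_3$ and $3\tau=3P_0+P_1-P_2-3P_3$; these follow from the concordance representations in \cite[Section~5.1]{Nelsen}. Counting the labellings of a triple gives
\[
P_0=6\,\E[HK],\qquad P_2=6\,\E J=3\,\E F .
\]
We also have $\E(H+K)=1-\delta$ and $\E(H-K)=D'$. With $\gamma=2(D'-D)$ and Lemma~\ref{lem:count}(ii), we obtain
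\begin{equation}\label{eq:slacks}
\begin{aligned}
1+3\tau-2\rho&=2(P_0+P_2)=6\,\E[2HK+J+F/2],\\
1+3\tau-2\gamma&=8\,\E K+4\chi,\\
1+\tau-2\gamma&=2-4D'+4\chi .
\end{aligned}
\end{equation}

\begin{lemma}[Pivot estimates]\label{lem:pivot}
Let $\chi(w)$ be the measure of the crossings that lie neither within $B_w$ nor within $A_w$. Then
\begin{enumerate}[(i)]
\item $\chi(w)\le J(w)+F(w)$;
\item $D'\le2J(w)+2H(w)(1-H(w))$ whenever $H(w)\le\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Such a crossing lies in $N_w\times N_w$, in $B_w\times B_w^c$ or in $A_w^c\times A_w$. The first kind has measure at most $J(w)$. For the others, apply Lemma~\ref{lem:count}(iv) to $B_w$ and to $A_w^c$. No point of $B_w$ is discordant with a point of $A_w$, so the two bounds add up to $F(w)$.

(ii) We use Lemma~\ref{lem:count}(iii). After reversing the order and exchanging $I$ with $I^c$ if necessary, we may assume $w\notin I$. Then $A_w\cap I=\emptyset$. Put $b=\mu(B_w\cap I)$, $j=\mu(N_w\cap I)$ and $s=\mu(A_w)$, so that $j\le1-b-s$.

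Consider the pairs $x\prec y$ with $x\in I$ and $y\notin I$. Those with $x\in B_w$ have measure at most $b(1-b-j)$. Those with $x\in N_w$ have $y\in N_w\cup A_w$, and hence measure at most $J+js$. Therefore
\[
D'/2\le J+b(1-b)+j(s-b)\le J+\max\{b(1-b),\,s(1-s)\}.
\]
Since $b,s\le H\le\frac12$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\emph{The inequality.} In this part, write $p$ for $\min\{p(\gamma,\tau),\frac14\}$. Then $2(1-2p)^2\ge1+\tau-2\gamma$. By \eqref{eq:slacks}, this means
\begin{equation}\label{eq:hyp}
D'\ge2p(1-p)+\chi,
\end{equation}
while \eqref{eq:daniels} is equivalent to
\[
\E Y\ge p\chi,\qquad\text{where }Y=2K(H-p)+J+F/2 .
\]
We claim that every pivot satisfies
\begin{equation}\label{eq:pointwise}
Y(w)\ge2K(w)(H(w)-p)_++\chi(w)/2 .
\end{equation}
If $H>p$, this follows from Lemma~\ref{lem:pivot}(i). If $H\le p$, then $1-p-H\ge\frac12\ge2K$. Lemma~\ref{lem:pivot}(ii) and \eqref{eq:hyp} then give
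\[
J\ge\chi/2+(p-H)(1-p-H)\ge\chi/2+2K(p-H),
\]
and so $Y\ge\chi/2\ge\chi(w)/2$.

A crossing $(x,y)$ is counted in $\chi(w)$ unless $w\in B_x\cup A_y$. Since $p\le\frac14$, its weight in $\E\chi(w)/2$ is
\[
\tfrac12\bigl(1-\mu(B_x)-\mu(A_y)\bigr)\ \ge\ p-\tfrac12\bigl(\mu(B_x)-p\bigr)_+-\tfrac12\bigl(\mu(A_y)-p\bigr)_+ .
\]
The two subtracted terms, even when integrated over all pairs $x\prec y$, amount to only
\[
\tfrac12\,\E\bigl[K(H-p)_++H(K-p)_+\bigr]\le\E[K(H-p)_+].
\]
Integrating \eqref{eq:pointwise} therefore gives $\E Y\ge p\chi$.

\emph{Equality.} Call an ordinal sum of copies of $W$ \emph{layered}, and let $x_i$ be its block lengths. Let $a/2$ be the distance from $\frac12$ to the nearest block endpoint. A layered copula has $\chi=0$, and Lemma~\ref{lem:count}(iii) gives $D'=(1-a^2)/2$. Hence
\begin{equation}\label{eq:layered}
\delta=\sum x_i^2,\qquad\tfrac12(1-\rho)=\sum x_i^3,\qquad p(\gamma,\tau)=\tfrac12(1-a),\qquad\gamma-\tau=\delta-a^2 .
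\end{equation}
Take blocks of lengths $p$, $1-p-r$ and $r$, with $0\le r\le p\le\frac14$. Then $p(\gamma,\tau)=p$ and $J=F=0$. We have $(H,K)=(p,r)$ on the middle block and $K=0$ elsewhere. Thus $Y=0$, and \eqref{eq:daniels} is an equality. As $r$ decreases from $p$ to $0$, the pair $(\gamma,\tau)$ moves from the curve $\gamma-\tau=2p^2$ to the edge $1+3\tau-2\gamma=0$. These segments cover $\mathcal R$.\qed

\section{Filling the sections}\label{sec:fill}

In this section we use the coordinates
\[
a=1-2p(\gamma,\tau),\qquad g=\tfrac12(1-\gamma)=\tfrac12(a^2+\delta),\qquad Q=\tfrac12(1-\rho).
\]
Then $\Par_-$ is given by $a^2\le\delta\le(1+a^2)/2$. In the $(a^2,\delta)$-plane it has area $\frac14$, and $\mathcal R$ has area $\int_{1/2}^1(a-a^2)\,2a\de a=\frac{11}{96}$. This gives the ratio $11/24$.

\subsection{An attainable surface}

For $0<b\le p\le\frac12$, let $L(p,b)$ be the layered copula with a centred block of length $a=1-2p$ and, on each side, $\lfloor p/b\rfloor$ blocks of length $b$ and one remainder block of length $r<b$. For $b=0$ we put $M$ on both sides. Let $b_0=\min\{p,a/2\}$. We use three families.
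\begin{enumerate}[(A)]
\item The layered copulas with block lengths $p$, $1-p-r$, $r$, where $0\le r\le\min\{p,a\}$.
\item The copulas $L(p,b)$ with $p\ge\frac14$ and $b_0\le b\le p$.
\item The copulas obtained from $L(p,b_0)$ by replacing $W$ in every side block by $Z_s$, where $0\le s\le1$.
\end{enumerate}
Here $Z_s$ has mass $\frac12$ on each off-diagonal quadrant. Each of these quadrants carries a rescaled ordinal sum of $W$ and $M$ with lengths $s$ and $1-s$. Thus $Z_1=W$ and $Z_0$ is the half shift. The copula $Z_s$ has $D=\frac12$, $\delta=(1+s^2)/2$ and $Q=(3+s^3)/4$.

\begin{lemma}[The inner surface]\label{lem:inner}
The coefficients of the families {\rm(A)--(C)} form the graph of a continuous function $\Psi_0$ on $\Par_-$. It equals $\Psi$ on $\mathcal R$, and $\Psi-\frac1{20}\le\Psi_0\le\Psi$ everywhere.
\end{lemma}

\begin{proof}
\emph{The graph property.} Let $g_0(a)$ be the value of $g$ for $L(p,b_0)$. For $a\ge\frac12$ it is $a^2+p^2$. For $0<a\le\frac12$ it is $(4+j)b^2+r^2$, where $b=a/2$, $j=\lfloor p/b\rfloor$ and $r=\frac12-(j+1)b$. Differentiating shows that $g_0$ increases strictly and continuously from $0$ to $1$.

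For fixed $a$, formula \eqref{eq:layered} shows that $\delta$ increases strictly with $b$ in (B) and decreases strictly with $r$ in (A). The copula $L(p,p)$ has the same block lengths as (A) with $r=\min\{p,a\}$. So (A) and (B) assign exactly one value of $\rho$ to each point of $\Par_-$ with $g\ge g_0(a)$.

In (C), $g$ does not depend on $s$, because $|u+v-1|$ is affine on each side block. As $s$ decreases to $0$, the value $\delta$ decreases strictly to $g$. So (C) does the same for $g\le g_0(a)$, and the two assignments agree where $g=g_0(a)$. The coefficients depend continuously on parameters from compact sets. The graph is thus compact, and $\Psi_0$ is continuous.

Since $\Psi_0$ is attained, $\Psi_0\le\Psi$. It remains to show that in each family, $Q$ exceeds $(1-\Psi)/2$ by at most $\frac1{40}$. The Durbin--Stuart bound reads $Q\ge\delta^2$. For a layered copula, the excess $V=Q-\delta^2$ is the variance of the length of the block containing a uniform point. Hence $V\le\sum x_i(x_i-x_0)^2$ for every $x_0$.

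\emph{Family (A).} For $p\le\frac14$ there is no gap, by the proof of Theorem~\ref{thm:two}. Let $a<\frac12$ and put $y=r(1-p-r)$. The excess of $Q$ over the bound from \eqref{eq:daniels} is $\frac34(1-2a)y$, and
\[
V=\tfrac14a^2(1-a^2)+\zeta y-4y^2,\qquad\zeta=\tfrac12-\tfrac32a+2a^2 .
\]
For $a\le\frac14$ we have $V\le a^2/4+\zeta^2/16\le\frac5{256}$, since the middle expression is convex in $a$. For $a\ge\frac14$ we have $\zeta\le\frac14$. If in this range $\frac34(1-2a)y>\frac1{40}$, then $y>4a/15\ge\frac1{15}$, because $a(1-2a)\le\frac18$. Hence $V\le\frac a{15}-\frac{31}{900}a^2\le\frac{89}{3600}<\frac1{40}$.

\emph{Family (B).} Suppose first that $b\le a$. Take $x_0=3a/4$ and use $b\ge a/2$ and $r\le p-b\le\frac12-a$. This gives
\[
V\le\frac{a^2}{16}+2r(a-r)\Bigl(\frac a2-r\Bigr)_+\le a^2\Bigl(\frac1{16}+\min\Bigl\{\frac a8,\frac12-a\Bigr\}\Bigr)\le\frac{17}{729}<\frac1{40},
\]
where the last maximum occurs at $a=\frac49$. If $a\le b\le p/2$, then $x_0=b$ gives $V\le3\cdot\frac4{27}b^3\le\frac1{144}$.

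In the remaining case $a\le\frac13$, and each side consists of blocks of lengths $b$ and $p-b$. Then $Q=a^3-p^3+\frac32p(\delta-a^2)$. Maximizing $Q-\delta^2$ over $\delta$ yields
\[
64V\le1+6a-63a^2+120a^3\le1+6a-23a^2\le\tfrac{32}{23},
\]
so that $V\le\frac1{46}$.

\emph{Family (C).} We compare with $\underline Q=(1-\overline\rho(\gamma))/2$. The gap is largest at $s=1$. For $p\le\frac14$, the copula with $s=0$ attains $\overline\rho$ by \cite[Corollary~2.1 and Example~3.10]{ARS}. The gap is then at most $p^3/2\le\frac1{128}$.

For $\frac14\le p<\frac12$, put $b=a/2\le\frac14$ and $y=r(b-r)\le b^2/4$. Then
\[
g=\tfrac12b+3b^2-y,\qquad Q\le b^2+6b^3-2by .
\]
The parametrization of $\overline\rho$ gives $g=\hat a^2+\frac12z^2m_\theta$ and $\underline Q=\hat a^3+\frac34z^3q_\theta$ for some $\theta$ and $\hat a=1-z$. Since $z^2q_\theta\ge(zm_\theta)^2\ge2bzm_\theta-b^2$, we obtain
\[
\underline Q-3bg\ge\hat a^3-3b\hat a^2+\tfrac34b^2\hat a-\tfrac34b^2\ge-3b^3-\tfrac34b^2 .
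\]
The last step uses $x^3-3x^2+\frac34x\ge-3$ for $x\ge0$. This holds because $x^3-3x^2$ is at least $-\frac{80}{27}$ on $[0,\frac43]$ and at least $-4$ beyond. Hence $Q-\underline Q\le b^2/4+by\le\frac5{256}<\frac1{40}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

Write $\rho_-(\gamma,\tau)=-\Phi(-\gamma,-\tau)$. The second inclusion follows from Theorems~\ref{thm:one} and~\ref{thm:two}. For the first, we must show that $\Omega$ contains the compact set
\[
\Sigma=\{(\gamma,\tau,\rho):(\gamma,\tau)\in\Par_-,\ \rho_-\le\rho\le\Psi_0\}.
\]
Placing a copula in a centred block of length $s$, with $M$ on both sides, transforms its coefficients by
\begin{equation}\label{eq:scale}
(1-\gamma,\,1-\tau,\,1-\rho)\mapsto\bigl(s^2(1-\gamma),\,s^2(1-\tau),\,s^3(1-\rho)\bigr).
\end{equation}
Thus \eqref{eq:scale} maps $\Omega$ into itself for $0\le s\le1$. By reflection, so does the same scaling of $(1+\gamma,1+\tau,1+\rho)$.

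Consider first the edge $1+3\tau-2\gamma=0$. Layered copulas with two blocks cover it and satisfy $1+\rho=\frac32(1+\tau)$. Their images under the reflected scaling stay over this edge and fill the range
\[
\tfrac32(1+\tau)^{3/2}\le1+\rho\le\tfrac32(1+\tau).
\]
By \eqref{eq:edge} and Daniels' inequality, this is the whole part of $\Sigma$ over the edge.

Now take any point of $\Sigma$ other than $(1,1,1)$. Apply \eqref{eq:scale} with the largest $s\ge1$ for which the image lies in $\Sigma$. The pair $(\gamma,\tau)$ moves along a ray from the vertex $(1,1)$ of $\Par_-$ towards the edge just considered. By continuity of $\rho_-$ and $\Psi_0$, the image lies over that edge or on one of the two graphs. In each case it belongs to $\Omega$. Scaling back with $1/s$ shows that the original point belongs to $\Omega$.

Equality on $\mathcal R$ follows from Lemma~\ref{lem:inner}. On the diagonal, Theorem~\ref{thm:one} shows that $\overline\rho$ is attained, so $\Psi=\overline\rho$ there. The plane $\tau=\gamma$ is invariant under \eqref{eq:scale}, and the same argument applies within it, with $\overline\rho$ in place of $\Psi_0$.\qed

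\begin{remark}[What remains open]
The maximum of rho is now known on $\Par_+\cup\mathcal R$, which is $35/48$ of $\Par$ by area. The rest consists of the strip $p>\frac14$ and the lens $0<\gamma-\tau<2p^2$ in $\Par_-$. The strip contains the boundary copulas of the tau--rho region \cite{SPT} with $\tau\ge0$. An exact description there must therefore reproduce the infinitely many arcs of that region.
\end{remark}

\end{document}
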